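# A Sharp Lipschitz Threshold for Convergence of the (1+1) Evolution Strategy on Deformed Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The global convergence theorem for the (1+1) evolution strategy provides a critical limit point, but not convergence of the iterates. We determine how far this can be improved for objectives $f=g\circ\Psi$, where $g$ is convex and $\Psi$ is a homeomorphism of the search space. We assume bounded sub-level sets and level sets of measure zero.

If $\Psi$ is bi-Lipschitz, then the path of the algorithm has finite expected length, and the iterates converge almost surely. This holds even if $g$ is only quasi-convex.

No weaker modulus of continuity suffices. For every such modulus, every dimension $d\ge2$, and all parameters with target success rate below $1/2$, we construct a counterexample in which $f$ and $g$ are $C^\infty$ and all critical points are global minimizers. From every non-optimal initial state, with positive probability, the limit points form an arbitrary prescribed compact connected subset of a hyperplane.

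Both results rest on an inequality for the growth of the convex hull along a path.

## 1 Introduction

An optimization algorithm can approach the optimal value without ever settling on a solution. We ask when this happens to the (1+1) evolution strategy (ES), in the version of Kern et al. (2004).

> **Algorithm 1: (1+1)-ES.** The parameters are $c_+>0>c_-$, and the initial state is $m^{(0)}\in\mathbb R^d$, $\sigma^{(0)}>0$. For $t=0,1,\dots$:
>
> 1. Draw $z^{(t)}\sim\mathcal N(0,I)$ and set $x^{(t)}=m^{(t)}+\sigma^{(t)}z^{(t)}$.
> 2. If $f(x^{(t)})\le f(m^{(t)})$ (success), set $m^{(t+1)}=x^{(t)}$ and $\sigma^{(t+1)}=e^{c_+}\sigma^{(t)}$.
> 3. Otherwise set $m^{(t+1)}=m^{(t)}$ and $\sigma^{(t+1)}=e^{c_-}\sigma^{(t)}$.

The target success rate is $\tau=c_-/(c_--c_+)$. Objective functions are Borel measurable, $\Lambda$ is the Lebesgue measure, and $S_f^\le(m)=\{x\mid f(x)\le f(m)\}$. Our starting point is the following result.

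> **Limit point theorem** (Glasmachers, 2020, Corollary 3). Let $\tau<1/2$. If $f$ is continuously differentiable, its level sets have measure zero, and $S_f^\le(m^{(0)})$ is compact, then almost surely $(m^{(t)})$ has a critical limit point.

That paper leaves open whether the whole sequence converges. It expects a positive answer in most cases without plateaus, and it names spatially extended optima as the unclear case.

Later work on the ES has concentrated on rates. Akimoto et al. (2022) and Morinaga et al. (2022) prove linear convergence on classes of functions with a unique minimizer, and Gissler (2026) studies linear convergence near a local minimum. He (2026) obtains vanishing gradients along a sub-sequence for functions that are bounded below and have a Lipschitz gradient, as well as a linear rate under the Polyak–Łojasiewicz inequality. These results do not decide convergence of the iterates even for general smooth convex functions.

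For gradient methods there are two standard routes to convergence, and neither is available here. The first uses that the distance to each minimizer decreases, but a successful ES step can increase all these distances. The second uses a Łojasiewicz-type inequality (Absil et al., 2005), which convex functions need not satisfy (Bolte et al., 2010). Indeed, exact line search and block coordinate minimization can fail to converge on smooth convex functions (Bolte and Pauwels, 2022).

The work closest to our positive result concerns lengths of curves. Manselli and Pucci (1991) bound the length of steepest descent curves of quasi-convex functions by a multiple of the mean width of their convex hull. This was extended to self-contracted curves by Daniilidis et al. (2015), and to arbitrary norms by Stepanov and Teplitskaya (2017). We borrow two ideas from this line of work: averaging a support function, and induction on a dimension. ES paths are not self-contracted, so a different inequality is needed.

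On the negative side, the idea of an endlessly winding valley comes from examples for gradient flows (Palis and de Melo, 1982; Absil et al., 2005). Besançon and Le (2026) give a version for discrete gradient methods. Our valley must be so shallow that an almost Lipschitz change of coordinates removes it. At the same time it must hold, for infinitely many iterations, an algorithm with unbounded random mutations.

Our contributions are as follows:

1. We bound the growth of the convex hull along an arbitrary path (Theorem 1).
2. We prove finite expected path length on bi-Lipschitz deformations of quasi-convex functions with bounded sub-level sets and no plateaus (Theorem 2).
3. For $d\ge2$ and $\tau<1/2$, we show that convergence can fail with positive probability under every weaker modulus of continuity (Theorem 3).

These results occupy Sections 2, 3, and 4. Section 5 contains case studies, and Section 6 concludes. Technical lemmas are proved in the appendix.

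## 2 Growth of the Convex Hull along a Path

This section is deterministic and does not refer to an algorithm.

**Theorem 1.** *For every $d$ and $\delta>0$ there is a constant $C(d,\delta)$ such that all finite sequences $x_0,\dots,x_N\in\mathbb R^d$ satisfy*
$$\sum_{t=1}^N \operatorname{dist}\big(x_t,\operatorname{conv}\{x_0,\dots,x_{t-1}\}\big)\le \delta\sum_{t=1}^N\|x_t-x_{t-1}\|+C(d,\delta)\operatorname{diam}\{x_0,\dots,x_N\}.$$

**Proof.** Let $H_t(v)=\max_{s\le t}\langle x_s,v\rangle$. For a non-empty compact convex subset $Q$ of the closed unit ball and indices $a\le b$, define
$$e_Q(a,b)=\max_{v\in Q}\big(H_b(v)-H_a(v)\big),\qquad \ell(a,b)=\sum_{t=a+1}^b\|x_t-x_{t-1}\|.$$
We prove the following claim by induction on $k=0,\dots,d$.

*Claim $k$.* For every $\delta>0$ there are $\eta>0$ and $C$, depending only on $k$ and $\delta$, with the following property. If $Q$ lies within distance $\eta$ of a $k$-dimensional affine subspace, then for all sequences and all $a\le b$,
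$$\sum_{t=a+1}^b e_Q(t-1,t)\le\delta\,\ell(a,b)+C\,e_Q(a,b).\tag{1}$$

The theorem is the case $k=d$ with $Q$ the unit ball. Then $e_Q(t-1,t)$ is the distance in the statement, and $e_Q(0,N)$ is at most the diameter.

Write $e_t=e_Q(t-1,t)$, and call $t$ *active* if $e_t>0$. For each active $t$ fix a maximizer $v_t\in Q$, so that
$$H_t(v_t)=\langle x_t,v_t\rangle,\qquad e_t=\langle x_t,v_t\rangle-H_{t-1}(v_t).\tag{2}$$

*The case $k=0$.* Here $Q$ has diameter at most $2\eta$. Let $t_1<\dots<t_j$ be the active indices in $(a,b]$; if there are none, (1) is trivial. For $i\ge2$,
$$e_{t_i}\le\langle x_{t_i}-x_{t_{i-1}},v_{t_i}\rangle\le\langle x_{t_i}-x_{t_{i-1}},v_{t_1}\rangle+2\eta\|x_{t_i}-x_{t_{i-1}}\|.$$
Also $e_{t_1}\le\langle x_{t_1},v_{t_1}\rangle-H_a(v_{t_1})$. The total is therefore at most
$$\langle x_{t_j},v_{t_1}\rangle-H_a(v_{t_1})+2\eta\,\ell(a,b).$$
This gives (1) with $C=1$ and $\eta=\delta/2$.

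*From $k-1$ to $k$.* Let $\eta',C'$ be the constants of Claim $k-1$ for $\delta/3$. Set
$$\varepsilon=\min\Big\{1,\frac{\delta}{3(C'+1)}\Big\},\qquad c=\frac1{2\,k!}\Big(\frac{\varepsilon\eta'}8\Big)^k,\qquad \eta=\min\Big\{\frac{\eta'}2,\frac{\varepsilon c}{2^{k+1}}\Big\}.$$
Let $Q$ lie within distance $\eta$ of the $k$-dimensional affine subspace $W$, and let $\pi$ be the orthogonal projection onto $W$.

Call an interval of indices *thin* if the points $\pi v_t$ of its active indices all lie within distance $\eta'/2$ of one $(k-1)$-dimensional affine subspace of $W$. Otherwise call it *thick*. For a thick interval, the convex hull of these points has $k$-volume at least $(\eta'/2)^k/k!$. To see this, choose $k+1$ of them successively, each at distance more than $\eta'/2$ from the affine hull of its predecessors.

Partition $(a,b]$ from left to right into blocks $(a_{i-1},a_i]$, ending a block as soon as it becomes thick or reaches $b$. Put $s_i=e_Q(a_{i-1},a_i)$ and $\ell_i=\ell(a_{i-1},a_i)$.

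A block without its last index is thin. If this shortened block has active indices, the convex hull $Q'\subset Q$ of their vectors $v_t$ lies within distance $\eta'$ of a $(k-1)$-dimensional affine subspace. Replacing $Q$ by $Q'$ preserves the terms $e_t$ of the shortened block, and $e_{Q'}\le e_Q$. The last index contributes at most $s_i$. Hence Claim $k-1$ gives
$$\sum_{t\in(a_{i-1},a_i]}e_t\le\frac\delta3\ell_i+(C'+1)s_i.\tag{3}$$

Let $J$ be the set of thick blocks with $s_i>\varepsilon\ell_i$. Only the last block can be thin, so
$$\sum_{i\notin J}s_i\le\varepsilon\,\ell(a,b)+e_Q(a,b).\tag{4}$$

For the blocks in $J$ we use a potential. For $x\in\mathbb R^d$ and $w\in\pi Q$, let
$$F_t^x(w)=\min\big\{H_t(v)-\langle x,v-w\rangle\ \big|\ v\in Q,\ \pi v=w\big\},\qquad \Phi(t,x)=\int_{\pi Q}F_t^x(w)\,dw.$$
The integrand is bounded, convex in $w$, and non-decreasing in $t$. We have $\|v-\pi v\|\le\eta$ on $Q$, and $\pi Q$ has $k$-volume at most $2^k$. Therefore
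$$|\Phi(t,x)-\Phi(t,\tilde x)|\le2^k\eta\|x-\tilde x\|,\qquad \Phi(b,x)-\Phi(a,x)\le2^ke_Q(a,b).\tag{5}$$

Fix $i\in J$. Since $s_i>0$, there are $v^*\in Q$ and a point $x^*$ of the sequence, with index in the block, such that the convex function
$$G(v)=H_{a_{i-1}}(v)-\langle x^*,v\rangle$$
satisfies $G(v^*)=-s_i$. For each active $t$ in the block, (2) gives
$$G(v_t)\le\langle x_t-x^*,v_t\rangle\le\ell_i<s_i/\varepsilon.$$
By convexity, $G\le-s_i/2$ on the set
$$(1-\varepsilon/4)\,v^*+(\varepsilon/4)\operatorname{conv}\{v_t\mid t\text{ active in the block}\}\subset Q.$$
The projection of this set has $k$-volume at least $2c$. At each point $w$ of the projection,
$$F_{a_{i-1}}^{x^*}(w)\le\langle x^*,w\rangle-s_i/2,\qquad F_{a_i}^{x^*}(w)\ge\langle x^*,w\rangle.$$
The second inequality holds because $H_{a_i}\ge\langle x^*,\cdot\rangle$. It follows that $\Phi(a_i,x^*)-\Phi(a_{i-1},x^*)\ge cs_i$, and (5) yields
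$$\Phi(a_i,x_{a_i})-\Phi(a_{i-1},x_{a_{i-1}})\ge cs_i-2^k\eta\ell_i.$$
For $i\notin J$ the left-hand side is at least $-2^k\eta\ell_i$. Summing over all blocks and using (5) again, we obtain
$$\sum_{i\in J}s_i\le\frac{2^k}c\,e_Q(a,b)+\frac{2^{k+1}\eta}c\,\ell(a,b)\le\frac{2^k}c\,e_Q(a,b)+\varepsilon\,\ell(a,b).$$
Together with (3) and (4), this proves (1) with $C=(C'+1)(1+2^k/c)$. ∎

We use the theorem backwards in time, for shrinking sets.

**Corollary 1.** *Let $C_0\supset\dots\supset C_N$ be bounded convex subsets of $\mathbb R^d$, and let $u_t\in C_t$ be a boundary point of $C_t$. For $t<N$, suppose that $C_t$ contains the closed ball of radius $h_t\ge0$ around $u_{t+1}$. Then for every $\delta>0$,*
$$\sum_{t<N}h_t\le\delta\sum_{t<N}\|u_{t+1}-u_t\|+\tilde C(d,\delta)\operatorname{diam}C_0.$$

**Proof.** Let $n_t$ be an outer unit normal of $C_t$ at $u_t$. Put $p_t=u_{t+1}+h_tn_{t+1}$ for $t<N$, and $p_N=u_N$. Then $p_t\in C_t$. The points after $p_t$ lie in $C_{t+1}$, which has distance at least $h_t$ from $p_t$. The path $p_N,\dots,p_0$ has length at most $\sum\|u_{t+1}-u_t\|+2\sum h_t$. Apply Theorem 1 to this path with $\min\{\delta/2,1/4\}$ in place of $\delta$, and rearrange. ∎

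## 3 Convergence under Bi-Lipschitz Deformations

Set $\theta=1-e^{c_-}$ and $\Delta=e^{c_+}-e^{c_-}$. The step size update then reads
$$\sigma^{(t+1)}-\sigma^{(t)}=\sigma^{(t)}\big(-\theta+\Delta\,\mathbb 1_{\text{success}}\big).\tag{6}$$
Thus the step sizes can have a large sum only if the successful step sizes do. The next lemma will show that successes close to the boundary of the sub-level set are too rare to contribute enough. Corollary 1 controls the remaining successes.

For a convex set $C$, let $\partial_hC$ be the set of $u\in C$ for which the closed ball of radius $h$ around $u$ is not contained in $C$.

**Lemma 1.** *Let $C\subset\mathbb R^n$ be convex and $h>0$.*

1. *The intersection of $\partial_hC$ with a ball of radius $r$ has volume at most $2n^{3/2}h(2r)^{n-1}$.*
2. *Under any Gaussian with covariance $\sigma^2I$, the set $\partial_hC$ has probability at most $n^{3/2}h/\sigma$.*

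**Definition 1.** Let $S=S_f^\le(m^{(0)})$ and $\lambda\ge1$. We call $f$ *quasi-convex up to distortion $\lambda$* on $S$ if there is a map $\Psi:S\to\mathbb R^d$ with
$$\lambda^{-1}\|x-\tilde x\|\le\|\Psi(x)-\Psi(\tilde x)\|\le\lambda\|x-\tilde x\|$$
such that $\Psi(S_f^\le(m))$ is convex for all $m\in S$.

This covers $f=g\circ\Psi$ for quasi-convex $g$ and a bi-Lipschitz homeomorphism $\Psi$ of $\mathbb R^d$. Continuity of $f$ is not required.

**Theorem 2.** *Let $f$ have level sets of measure zero, let $S=S_f^\le(m^{(0)})$ be bounded, and let $f$ be quasi-convex up to distortion $\lambda$ on $S$. Then*
$$\mathbb E\sum_{t=0}^\infty\|m^{(t+1)}-m^{(t)}\|\le\sqrt d\ \mathbb E\sum_{t=0}^\infty\sigma^{(t)}\le C\big(\sigma^{(0)}+\operatorname{diam}S\big),$$
*where $C$ depends only on $d,\lambda,c_+,c_-$. In particular, $(m^{(t)})$ converges almost surely.*

**Proof.** The first inequality follows from $\mathbb E\|z^{(t)}\|\le\sqrt d$. For the second, put $u_t=\Psi(m^{(t)})$ and $C_t=\Psi(S_f^\le(m^{(t)}))$. The sets $C_t$ are convex and nested.

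The point $u_t$ is a boundary point of $C_t$. Suppose it were interior. The image of the level set of $m^{(t)}$ has measure zero, so $u_t$ would be the midpoint of the images of two strictly better points. It would then belong to the convex image of a strictly lower sub-level set, which is impossible.

Fix $\kappa>0$. Call a success *shallow* if $\Psi(x^{(t)})\in\partial_{\kappa\sigma^{(t)}}C_t$, and *deep* otherwise. As in the progress theorem of Glasmachers (2020), we bound a probability by density times volume.

A successful offspring with $\|z^{(t)}\|\le R$ is mapped into the ball of radius $\lambda R\sigma^{(t)}$ around $u_t$. The map $\Psi^{-1}$ increases volumes by at most $\lambda^d$, and the offspring density is at most $(\sigma^{(t)})^{-d}$. By Lemma 1, the probability of a shallow success given the past is at most
$$\Pr(\|z^{(t)}\|>R)+2d^{3/2}\lambda^d(2\lambda R)^{d-1}\kappa.$$
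Choose first $R$ and then $\kappa$ so that this is at most $\theta/(2\Delta)$.

Let $h_t=\kappa\sigma^{(t)}$ for a deep success and $h_t=0$ otherwise. Put $\Sigma_N=\mathbb E\sum_{t<N}\sigma^{(t)}$, which is finite. Summing (6) gives
$$0\le\mathbb E\sigma^{(N)}\le\sigma^{(0)}-\frac\theta2\Sigma_N+\frac\Delta\kappa\,\mathbb E\sum_{t<N}h_t.$$
Corollary 1 applies to every realization, so
$$\mathbb E\sum_{t<N}h_t\le\delta\lambda\sqrt d\,\Sigma_N+\tilde C(d,\delta)\,\lambda\operatorname{diam}S.$$
With $\delta=\theta\kappa/(4\Delta\lambda\sqrt d)$ we conclude
$$\frac\theta4\Sigma_N\le\sigma^{(0)}+\frac{\Delta\lambda}\kappa\,\tilde C(d,\delta)\operatorname{diam}S.$$
Now let $N\to\infty$. ∎

The limit point theorem identifies the limit.

**Corollary 2.** *If in addition $f$ is continuously differentiable and $\tau<1/2$, then $(m^{(t)})$ converges almost surely to a critical point.*

## 4 Non-convergence beyond the Lipschitz Case

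Theorem 2 allows every finite distortion. We now show that the distortion cannot be allowed to grow at small scales, however slowly. A map $D$ has *modulus* $\omega$ if $\|D(x)-D(\tilde x)\|\le\omega(\|x-\tilde x\|)$ for all $x\ne\tilde x$.

**Theorem 3.** *Let $d\ge2$, and fix $c_+,c_-$ with $\tau<1/2$. Let $\omega:(0,\infty)\to(0,\infty)$ be non-decreasing with $\omega(r)/r\to\infty$ as $r\to0$. Let $L\subset\mathbb R^{d-1}$ be non-empty, compact, and connected. Then there are a convex function $g\in C^\infty(\mathbb R^d)$ and a homeomorphism $\Psi$ of $\mathbb R^d$ such that, with $f=g\circ\Psi$:*

1. *Both $\Psi-\mathrm{id}$ and $\Psi^{-1}-\mathrm{id}$ have modulus $\omega$.*
2. *The function $f$ is $C^\infty$, with compact sub-level sets and level sets of measure zero. Its critical points are its global minimizers, and they form a $(d-1)$-dimensional ball $K$.*
3. *For every $m^{(0)}\notin K$ and $\sigma^{(0)}>0$, with positive probability the set of limit points of $(m^{(t)})$ equals $L\times\{0\}$. For suitable initial states this probability is arbitrarily close to one.*

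The idea is to attach a small sharp tooth to each sub-level set of a convex function. As the level decreases, the tooth moves along a track that accumulates on $L$. Its tip is rounded at a scale $\rho$, which keeps the algorithm moving.

The tooth height can be made small enough for the modulus $\omega$, independently of $\rho$. The probability of escape per unit of accumulated step size is bounded by a positive power of $\rho$. Theorem 2 bounds the accumulated step size on each finite piece of the track, again independently of $\rho$. We can therefore choose $\rho$ last.

### 4.1 The Construction

Write $x=(x',y)\in\mathbb R^{d-1}\times\mathbb R$, and call $y$ the *height*. Replacing $\omega(r)$ by $\min\{\omega(r),\sqrt r\}$, we may assume $\omega(r)\to0$ as $r\to0$.

**The track.** Choose a bounded smooth curve $\gamma:(0,\infty)\to\mathbb R^{d-1}$, constant on $[1,\infty)$, whose set of limit points as $y\to0$ is $L$. Such a curve exists because the open $1/n$-neighborhood of $L$ is connected. On $[1/(n+1),1/n]$, let $\gamma$ run through a smooth loop in this neighborhood that visits a $1/n$-net of $L$ and rests at a fixed point of $L$ near both ends. Put
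$$M(y)=1+\sup_{\tilde y\ge y/2}\|\gamma'(\tilde y)\|.$$
For a point of positive height, let $\xi=x'-\gamma(y)$ be its *offset* from the track.

**The convex function.** Let $q:\mathbb R\to\mathbb R$ be smooth and convex, zero on $(-\infty,0]$, with $q'>0$ on $(0,\infty)$. With $R=1+\sup\|\gamma\|$, set
$$\psi(x')=q(\|x'\|^2-R^2),\qquad g_0(x',y)=y^2+\psi(x').$$
The minimizers of $g_0$ form the ball $K=\{\|x'\|\le R,\ y=0\}$.

**The tooth.** Fix the constants
$$\kappa_0=\frac{\theta}{4\Delta d^{3/2}},\qquad B=\frac\Delta{\kappa_0},\qquad A=\frac{8B}\theta\ge1,$$
and two smooth functions:

- $\chi:[0,\infty)\to[0,1]$ is non-increasing, equals $1-u$ for $u\le1/2$, and vanishes for $u\ge1$.
- $\nu:\mathbb R^{d-1}\to\mathbb R$ satisfies $\|\zeta\|\le\nu(\zeta)\le\max\{\|\zeta\|,1\}$.

Let $\varepsilon\in(0,1/2]$ be small enough for Lemmas 2 and 3 below. Call a function $b:(0,\infty)\to(0,\infty)$ *admissible* if it is smooth and constant on $[1,\infty)$, with $b(0+)=0$ and $0\le b'\le\varepsilon$. In particular, $b(y)\le\varepsilon\min\{y,1\}$.

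Admissible functions can meet arbitrary positive upper bounds prescribed on the intervals $I_n=(2^{-n-1},2^{-n}]$, $n\ge0$. For this, add up smooth steps, the $n$-th rising on $I_n$, with rapidly decreasing positive weights.

For admissible $b$ (tooth height) and $\rho$ (rounding scale), and for $s>0$, define
$$r(\xi,s)=\rho(s)\,\nu\big(\xi/\rho(s)\big),\qquad\varphi(\xi,s)=b(s)\,\chi\big(A\,r(\xi,s)/b(s)\big).$$
For $s\le0$ set $\varphi=0$.

**The deformation.** Let
$$T(\xi,s)=(\xi,\,s+\varphi(\xi,s)),\qquad\Gamma(\xi,y)=(\xi+\gamma(y),\,y).$$
Define $\Psi=\Gamma\circ T^{-1}\circ\Gamma^{-1}$ for $y>0$, and $\Psi=\mathrm{id}$ for $y\le0$.

**Lemma 2.** *For sufficiently small $\varepsilon$ the following hold.*

1. *For all admissible $b,\rho$, the map $s\mapsto s+\varphi(\xi,s)$ is strictly increasing, and $T$ is a diffeomorphism of the open upper half-space. Moreover, $T$ is bi-Lipschitz on $\mathbb R^d$, with a constant $\lambda_0$ independent of $b$ and $\rho$.*
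2. *There is an admissible $b$ with $M(y)b(y)\to0$ as $y\to0$ such that, for every admissible $\rho$, the map $\Psi$ is a homeomorphism satisfying statement 1 of Theorem 3.*

Fix this $b$, and let $f_0=g_0\circ\Psi$. For a point of height $y>0$ and offset $\xi$, define its *level* $s$ by $s+\varphi(\xi,s)=y$. Then
$$y/2<s\le y,\qquad f_0(x',y)=s^2+\psi(x').\tag{7}$$
Indeed, $\Psi$ preserves the offset. If $\|\xi\|\le1$, then $\psi$ vanishes both before and after applying $\Psi$. If $\|\xi\|>1$, then $\Psi$ fixes the point.

### 4.2 Following the Tooth

For a state $(m,\sigma)$ whose parent has height $y>0$ and offset $\xi$, put
$$U=\frac{\sigma+B\|\xi\|}{b(y)}.$$
Call the state *trapped* if $y>0$ and $U\le u_*:=(\theta/(512d))^2$. In a trapped state
$$A\|\xi\|\le b(y)/8,\tag{8}$$
so $\|\xi\|\le1$ and $f_0(m)=s^2$.

Call the offspring *short* if $\sigma\|z\|\le b(y)/8$, and *long* otherwise. A short offspring has height at least $y/2$. Let $U^+$ denote the value of $U$ after one iteration on $f_0$.

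**Lemma 3.** *For sufficiently small $\varepsilon$ there are constants $a>1$ and $C_*$, depending only on $d,c_+,c_-$, with the following property. For every admissible $\rho\le b/(4A)$ and every trapped state,*
$$\mathbb E\big[(U^+)^a\,\mathbb 1_{\rm short}\big]+\Pr(\text{long})\le U^a+\sigma\,w(y),\qquad\text{where }\ w(y)=C_*\frac{M(y)^2\rho(y)^{a-1}}{b(y)^a}.$$

**Proof of Theorem 3.** Let $\rho\le b/(4A)$ be admissible; we specify it below. Statement 1 holds by Lemma 2.

*Smoothness.* The function $f_0$ is continuous, has compact sub-level sets, and vanishes exactly on $K$. Outside $K$, the map $\Psi$ is a local diffeomorphism. (Near points of height zero outside $K$ it is the identity.) Thus $f_0$ is smooth with non-zero gradient outside $K$, and all its level sets have measure zero.

Each function $q(f_0-1/n)$ vanishes near $K$ and is therefore smooth everywhere. Set
$$h(u)=\sum_{n\ge1}\alpha_n\,q(u-1/n).$$
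Choose $\alpha_n>0$ so small that the $n$-th terms of $h$ and of $h\circ f_0$ have $C^n$-norm at most $2^{-n}$ on the balls of radius $n$ around the origin. Then $h$ is smooth and convex with $h'>0$ on $(0,\infty)$, and $h\circ f_0$ is smooth. Hence $g=h\circ g_0$ is smooth and convex, and $f=h\circ f_0$ satisfies statement 2.

The ES has the same runs on $f$ and $f_0$. The limit point theorem and elitist selection give
$$f_0(m^{(t)})\to0\quad\text{almost surely}.\tag{9}$$

*Escape probability.* Write $y_t,s_t,\xi_t,U_t$ for the quantities at time $t$. Start in a trapped state with $y_0\le1/2$. Let $N$ be the first $t\ge1$ such that $x^{(t-1)}$ is long or the state at time $t$ is not trapped.

For $t\le N$ put $Z_t=U_t^a$, except that $Z_N=1$ if $x^{(N-1)}$ is long. In either case $Z_N\ge u_*^a$ on the event $\{N<\infty\}$. Summing the inequality of Lemma 3 along the stopped process gives
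$$u_*^a\Pr(N<\infty)\le U_0^a+\mathbb E\sum_{t<N}\sigma^{(t)}w(y_t).\tag{10}$$

*Accumulated step size.* We claim that there are constants $D_n>0$, independent of $\rho$ and of the trapped initial state, with
$$\mathbb E\sum_{t<N}\sigma^{(t)}\,\mathbb 1\{y_t\in I_n\}\le D_n.\tag{11}$$
Replace $\gamma(y)$ in the construction by the globally Lipschitz curve $\gamma(\max\{y,2^{-n-3}\})$. The resulting map $\tilde\Psi$ is bi-Lipschitz on $\mathbb R^d$, with a constant that depends on $n$ but not on $\rho$. The function $\tilde f=g_0\circ\tilde\Psi$ has level sets of measure zero. By (7), it agrees with $f_0$ at all heights of at least $2^{-n-3}$.

Suppose $t<N$ and $y_t\in I_n$. Levels do not increase before time $N$, so
$$y_j\ge s_j\ge s_t>2^{-n-2}\qquad\text{for all }j\le t.$$
The offspring before time $t$ are short, so their heights exceed $2^{-n-3}$. Consequently, the runs on $f_0$ and $\tilde f$ with the same Gaussian vectors coincide up to time $t$.

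If $y_0\le2^{-n-2}$, the sum in (11) is zero. Otherwise it is bounded by the sum of all step sizes of the run on $\tilde f$. That run has $\sigma^{(0)}\le1$, and its initial sub-level set lies in $\tilde\Psi^{-1}(\{g_0\le1\})$. Theorem 2 now proves (11).

*Choice of $\rho$.* Since $a>1$, we can choose $\rho$ so small that $w\le2^{-n}/D_n$ on $I_n$ for all $n$. If $y_0\le2^{-k-1}$, then $y_t\le2s_t\le2y_0\le2^{-k}$ for all $t<N$. From (10) and (11) we obtain
$$\Pr(N<\infty)\le\big(U_0^a+2^{1-k}\big)\big/u_*^a.\tag{12}$$
This is arbitrarily small if $U_0$ and $y_0$ are small enough.

*The limit set.* On the event $\{N=\infty\}$, equations (7), (8), and (9) give $y_t\to0$ and $\xi_t\to0$ almost surely. So all limit points lie in $L\times\{0\}$.

Conversely, for $y\in(0,y_0)$ choose $t$ with $y_t\ge y>y_{t+1}$. The corresponding step is short, so
$$\|\gamma(y)-\gamma(y_t)\|\le M(y_t)\,b(y_t).$$
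As $y\to0$ we have $t\to\infty$, and this bound tends to zero. Hence every point of $L\times\{0\}$ is a limit point.

*Arbitrary initial states.* Let $m^{(0)}\notin K$. For small $u>0$, the non-empty open set
$$\{0<y<u,\ B\|\xi\|<u\,b(y)\}$$
consists of points better than $m^{(0)}$. The first offspring lands in this set with positive probability. Each later iteration fails with positive probability, because sub-level sets are bounded. After finitely many consecutive failures we have $U<2u$. For small enough $u$, such a state is trapped and the bound (12) is below $1/2$. The strong Markov property completes the proof. ∎

Theorems 2 and 3 combine into an exact criterion.

**Corollary 3.** *Let $d\ge2$ and $\tau<1/2$, and let $\omega:(0,\infty)\to(0,\infty)$ be concave and non-decreasing. Consider all functions $f=g\circ\Psi$ with bounded sub-level sets and level sets of measure zero, where $g$ is convex and both the homeomorphism $\Psi$ and its inverse have modulus $r+\omega(r)$. The iterates of the (1+1)-ES converge almost surely for all these functions and all initial states if and only if $\omega(r)/r$ is bounded.*

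**Proof.** By concavity, $\omega(r)/r$ is non-increasing. If it is bounded, then Theorem 2 applies. Otherwise it tends to infinity as $r\to0$, and Theorem 3 applies with $L$ a segment. ∎

The restriction $d\ge2$ is necessary. Homeomorphisms of the line preserve quasi-convexity, so for $d=1$ Theorem 2 covers every deformation.

## 5 Case Studies

### 5.1 Convex Functions

Let $f$ be convex with a non-empty bounded set of minimizers of measure zero. Its sub-level sets are bounded, and its other level sets are boundaries of convex sets. So Theorem 2 applies with $\lambda=1$, and its constant does not depend on any condition number or growth rate of $f$.

If $f$ is differentiable and $\tau<1/2$, then the limit is a minimizer. Without differentiability we make no such claim. Glasmachers (2020) reports premature convergence on sharp ridges.

### 5.2 A Curved Valley of Optima

With $q$ as in Section 4.1, consider the Rosenbrock-type function
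$$f(x_1,x_2)=100(x_1^2-x_2)^2+q(x_1^2-1).$$
Its minimizers form an arc of a parabola. The diffeomorphism $\Psi(x)=(x_1,\,x_1^2-x_2)$ is bi-Lipschitz on bounded sets and turns $f$ into a convex function. For $\tau<1/2$, Corollary 2 shows that the ES converges almost surely to a single point of the arc.

### 5.3 A Circle of Limit Points

In Theorem 3 take $d=3$, let $L$ be a circle, and let $\omega(r)=r\log(e+1/r)$. Then $\Psi$ and $\Psi^{-1}$ are locally Hölder continuous with every exponent below one. The objective is smooth and has no non-optimal critical point, and the ES approaches its optimal value almost surely. Nevertheless, with positive probability the iterates accumulate at every point of the circle.

### 5.4 Preconditioned Gradient Descent

Corollary 1 also applies to deterministic methods. Let $f$ be convex with $\beta$-Lipschitz gradient and bounded sub-level sets. Consider the iteration
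$$u_{t+1}=u_t-P_t\nabla f(u_t),$$
where the $P_t$ are arbitrary symmetric matrices with eigenvalues in $[\mu,1/\beta]$ for some $\mu>0$.

If some gradient vanishes, the sequence becomes constant. Otherwise each $u_t$ lies on the boundary of $S_f^\le(u_t)$. This set contains the ball of radius $\|\nabla f(u_t)\|/\beta$ around $u_t-\nabla f(u_t)/\beta$. It therefore contains the ball of radius $h_t=\mu\|\nabla f(u_t)\|$ around $u_{t+1}$.

Since $\|u_{t+1}-u_t\|\le h_t/(\mu\beta)$, Corollary 1 with $\delta=\mu\beta/2$ shows that the path has finite length. No bound on the variation of the matrices $P_t$ is needed.

## 6 Conclusions and Future Work

On quasi-convex problems with bounded sub-level sets and no plateaus, the existence of a limit point improves to convergence along a path of finite expected length. This improvement survives every bi-Lipschitz change of coordinates. For $d\ge2$ and $\tau<1/2$ it survives no weaker modulus of continuity, even if the objective stays $C^\infty$ and all its critical points are optimal.

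Several questions remain open.

- The induction in Theorem 1 produces very large constants. We do not know how the worst-case expected path length on convex functions grows with $d$.
- Theorem 3 gives non-convergence with positive probability. We do not know whether, for every non-Lipschitz modulus, probability one can be achieved from every non-optimal initial state.
- With covariance matrix adaptation, a successful step can be much longer than its depth inside the sub-level set. The proof of Theorem 2 does not cover this case.

## Appendix

**Proof of Lemma 1.** The convex hull of the $2n$ points $u\pm\sqrt n\,h\,\mathbf e_i$ contains the closed ball of radius $h$ around $u$. Thus $\partial_hC$ is covered by the $2n$ sets
$$\{u\in C\mid u\pm\sqrt n\,h\,\mathbf e_i\notin C\}.$$
By convexity, each of these meets every line parallel to $\mathbf e_i$ in a set of length at most $\sqrt n\,h$.

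Both claims now follow from Fubini's theorem. For the first, the projection of the ball along $\mathbf e_i$ has volume at most $(2r)^{n-1}$. For the second, the one-dimensional Gaussian density is at most $1/(2\sigma)$. ∎

**Proof of Lemma 2.** Write $u=Ar(\xi,s)/b(s)$ and $\zeta=\xi/\rho(s)$. For $s>0$,
$$\nabla_\xi\varphi=A\chi'(u)\nabla\nu(\zeta),$$
$$\partial_s\varphi=b'(s)\big(\chi(u)-u\chi'(u)\big)+A\rho'(s)\,\chi'(u)\big(\nu(\zeta)-\langle\zeta,\nabla\nu(\zeta)\rangle\big).$$
All factors involving $\chi$ and $\nu$ are bounded, because $\chi(u)=0$ for $u\ge1$ and $\nu(\zeta)=\|\zeta\|$ for $\|\zeta\|\ge1$. So $\nabla_\xi\varphi$ is bounded independently of $b$ and $\rho$, and $|\partial_s\varphi|\le1/2$ for small $\varepsilon$. Since $0\le\varphi\le\varepsilon s$, the extension by zero obeys the same Lipschitz bounds. This proves the first statement.

Let $D$ be $\Psi-\mathrm{id}$ or $\Psi^{-1}-\mathrm{id}$. It vanishes at non-positive heights. At a point of height $y>0$, both $\Psi$ and $\Psi^{-1}$ preserve the offset and change the height by at most $b(y)\le y/2$. Hence $\|D\|\le M(y)b(y)$ at that point. By the chain rule, $D$ is Lipschitz with constant $\lambda_0M(y)^2+1$ on the half-space of heights at least $y$.

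Let $\delta(y)$ be the largest number in $(0,y/2]$ such that
$$\omega(l)\ge\big(\lambda_0M(y/2)^2+1\big)\,l\qquad\text{for all }0<l<\delta(y).$$
It exists because $\omega(l)/l\to\infty$, and it is non-decreasing in $y$. Choose an admissible $b$ with
$$b(y)\le\frac{\omega(\delta(y))}{2M(y)}.$$
This is possible because the right-hand side is positive and non-decreasing. The choice does not involve $\rho$, and it gives $M(y)b(y)\to0$.

Consider two points at distance $l>0$, and let $y$ be the larger of their heights. We may assume $y>0$.

- If $l<\delta(y)$, then both heights are at least $y/2$. The Lipschitz bound shows that the two values of $D$ differ by at most $\omega(l)$.
- If $l\ge\delta(y)$, then each of the two values has norm at most $\omega(\delta(y))/2\le\omega(l)/2$.

So $D$ has modulus $\omega$. In particular, the bijection $\Psi$ and its inverse are continuous. ∎

**Proof of Lemma 3.** Let the parent have height $y$, level $s$, and offset $\xi$. The offspring has height $\tilde y=y+\sigma z_d$. When $\tilde y>0$, let $\tilde\xi$ be its offset. Put $\bar\sigma=\sigma/b(y)$, so that $\bar\sigma\le U\le u_*\le1$.

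*Step 1: successful offspring stay in the tooth.* We show that a short successful offspring satisfies
$$\|\tilde\xi\|\le\max\{\|\xi\|,\rho(y)\}+\sigma|z_d|/A.\tag{13}$$
From $y-s\le b(s)$ we get $b(y)\le(1+\varepsilon)b(s)<2b(s)$. By (8) and $\rho\le b/(4A)$, we then have $Ar(\xi,s)\le b(s)/4$. Therefore
$$y=s+b(s)-Ar(\xi,s)\ge s+\tfrac34b(s),\qquad\tilde y\ge y-\tfrac18b(y)>s+\tfrac12b(s).$$
By (7), success implies that the level of the offspring is at most $s$. Hence $\tilde y\le s+\varphi(\tilde\xi,s)$, and so $\varphi(\tilde\xi,s)>b(s)/2$. The argument of $\chi$ thus lies in the range where $\chi$ is linear, which gives
$$\tilde y\le s+b(s)-Ar(\tilde\xi,s).$$
It follows that $r(\tilde\xi,s)\le r(\xi,s)-\sigma z_d/A$. The bounds on $\nu$ and $\rho(s)\le\rho(y)$ now yield (13).

*Step 2: a general estimate.* Let $V=\sigma+B\|\xi\|$, and let $V^+$ be its next value. Suppose that a random variable $X\ge-1$ satisfies $V^+\le V+\sigma X$ whenever the offspring is short.

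After a short offspring, the next value of $b$ is at least $b(y)(1-\varepsilon\bar\sigma|z_d|)$, and $\varepsilon\bar\sigma|z_d|\le1/2$. Hence
$$U^+\le(U+\bar\sigma X)(1+2\varepsilon\bar\sigma|z_d|)\le U+\bar\sigma Y,\qquad Y:=X+2\varepsilon|z_d|(1+|X|).$$
For $a\in(1,3/2]$ and $v\ge-1$, concavity of $v\mapsto(1+v)^{a-1}$ gives
$$(1+v)^a\le1+av+(a-1)v^2.$$
Since $Y\ge-1$ and $\bar\sigma\le U$, we always have $U+\bar\sigma Y\ge0$, and we obtain
$$\mathbb E\big[(U^+)^a\,\mathbb 1_{\rm short}\big]\le U^a+\bar\sigma U^{a-1}\big(a\,\mathbb EY+(a-1)\,\mathbb EY^2\big).\tag{14}$$
Markov's inequality and the definition of $u_*$ give
$$\Pr(\text{long})\le64d\,\bar\sigma^2\le64d\sqrt{u_*}\ \bar\sigma U^{a-1}=\frac\theta8\,\bar\sigma U^{a-1}.\tag{15}$$

*Step 3: the case $\|\xi\|\ge\rho(y)$ or $\sigma\ge A\rho(y)$.* By (13), a short success has
$$\|\tilde\xi\|\le\tilde R:=\|\xi\|+\sigma(1+|z_d|)/A.$$
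Let $E$ be the event that $\tilde y>0$ and $\tilde R-\kappa_0\sigma<\|\tilde\xi\|\le\tilde R$. Given $z_d$ with $\tilde y>0$, the radius $\tilde R$ is fixed, and $\tilde\xi$ is Gaussian with covariance $\sigma^2I$, whatever the shape of the track. Lemma 1, applied to the ball of radius $\tilde R$, gives
$$\Pr(E)\le d^{3/2}\kappa_0=\frac\theta{4\Delta}.$$

The hypothesis of Step 2 holds for
$$X=-\theta+\Delta\,\mathbb 1_E+\frac\theta8(1+|z_d|).$$
For a failure, or for a success in $E$, this follows from (6) and $B/A=\theta/8$. A short success outside $E$ has $\|\tilde\xi\|\le\tilde R-\kappa_0\sigma$. The resulting decrease $B\kappa_0\sigma=\Delta\sigma$ cancels the success term in (6).

We have $\mathbb EX\le-\theta/2$ and $|X|\le2+\Delta+|z_d|$. For $\varepsilon$ small enough in terms of $c_+,c_-$, it follows that $\mathbb EY\le-\theta/4$ and $\mathbb EY^2\le C_1$, where $C_1\ge1$ depends only on $c_+,c_-$. Set
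$$a=1+\frac{\theta}{8C_1}.$$
The bracket in (14) is then at most $-\theta/8$. Adding (15) proves the claim in this case, without the term $\sigma w(y)$.

*Step 4: the case $\|\xi\|<\rho(y)$ and $\sigma<A\rho(y)$.* Here $U\le(A+B)\rho(y)/b(y)$. A short offspring satisfies $\|\tilde\xi-\xi\|\le M(y)\,\sigma\|z\|$. So Step 2 applies with $X=\Delta+BM(y)\|z\|$.

The sum of the right-hand sides of (14) and (15) is then at most $U^a+C_2M(y)^2\,\bar\sigma U^{a-1}$, where $C_2$ depends only on $d,c_+,c_-$. Inserting the bound on $U$ proves the claim with $C_*=C_2(A+B)^{a-1}$. ∎
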